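\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{defi}{Definition}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{lem}[defi]{Lemma}
\newtheorem{cor}[defi]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cube}{\mathcal{C}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\title{How Many Samples Does a Finite Automaton Need to Test Uniformity?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A uniformity tester reads samples from a distribution on $n$ symbols and decides whether it is uniform or $\eps$-far from uniform. Berg, Ordentlich and Shayevitz studied testers that are finite automata, and left open the optimal trade-off between the number $S$ of states and the number $N$ of samples. Their tester has $O(n\log n/\eps)$ states and uses $n^2e^{O(1/\eps)}$ samples. The lower bounds on $N$ known from streaming depend on $S$ only through its logarithm.

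We show that the optimal trade-off is $S^2N=\Theta(n^3/\eps^4)$. This holds from the smallest order of memory at which testing is possible up to $S=n/\eps$, after which more states can save at most a factor $O(\log S)$. The lower bound covers randomized automata and is attained by deterministic ones. The same law governs two-sample testing by randomized automata.

For the lower bound we view the automaton as a reinforcement learning environment, and the unknown distribution as a policy. The curvature of the acceptance probability then has two factors. Ollivier's advantage kernel bounds the first in terms of $N$. The second is the error left by a good choice of features for time-reversed successor features, and we bound it in terms of $S$.
\end{abstract}

\section{Introduction and Related Work}

Uniformity testing is the basic problem of distribution testing \cite{GR00}. Independent samples arrive from an unknown distribution $p$ on $n$ symbols. The tester must accept if $p$ is uniform, and reject if $p$ is at total variation distance more than $\eps$ from uniform. With unlimited memory, this takes $\Theta(\sqrt n/\eps^2)$ samples (see \cite{Pan08} and the references in \cite{CY24}).

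Less memory means more samples. In the streaming model with $m$ bits of memory, Diakonikolas, Gouleakis, Kane and Rao \cite{DGKR19} proved that $\Omega(n/(m\eps^2))$ samples are necessary. They have a stronger bound when $m$ is polynomially large, and Li and Lyu \cite{LL25} treat several passes. Canonne and Yang \cite{CY24} showed that $O(n/\eps^2)$ samples suffice with $O(\log(n/\eps))$ bits. These results do not distinguish between different polynomial numbers of states.

Berg, Ordentlich and Shayevitz \cite{BOS22} counted states, in the model of time-invariant machines of Hellman and Cover \cite{HC70}; see also the survey \cite{BOS24}. They proved that $\Omega(n+1/\eps)$ states are necessary, and built a deterministic tester with $O(n\log n/\eps)$ states. They estimate that it converges after $n^2e^{O(1/\eps)}$ samples, and leave open the optimal trade-off between memory and samples \cite[end of \S4.1]{BOS22}.

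\bigskip

We answer this question with an idea from zero-shot reinforcement learning. To identify the best base features for successor features, Ollivier \cite{Oll25} expands the regularized return around a reference policy. The leading term is the squared norm of the advantage function. This is a quadratic form in the reward, the \emph{advantage kernel}, equal to $\Delta^{-1}+(\Delta^{-1})^*-\Id$ in an undiscounted deterministic environment with Laplacian $\Delta$. The best features are its top eigendirections, and what they miss is a trace.

We give this method to the adversary of the tester. A machine is an environment whose actions are the input symbols, $p$ is a policy, and acceptance is a reward. The adversary computes a few features that describe most of what the machine knows about $p$. It then perturbs $p$ orthogonally to these features, and a trace bounds the response of the machine.

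\paragraph{Overview of results.} Let $N^*(S)$ be the number of samples after which the best machine with $S$ states is correct with a given constant probability (Definition~\ref{def:tester}). We prove the following.

\begin{itemize}
\item Every tester, even randomized, satisfies $S^2N\geq c\,n^3/\eps^4$ (Theorem~\ref{thm:lower}).

\item Deterministic testers attain this bound (Theorem~\ref{thm:upper}), so that
\begin{equation}\label{eq:main}
N^*(S)=\Theta\!\left(\frac{n^3}{S^2\eps^4}\right)
\qquad\text{for}\qquad
C\left(n+\frac{\sqrt n}{\eps}\right)\leq S\leq \frac n\eps
\end{equation}
(Corollary~\ref{cor:tradeoff}). In this range, each additional bit of memory is worth a factor $4$ in samples.

\item A constant factor below this range, no number of samples is enough (Proposition~\ref{prop:range}). Above it, $N^*(S)$ is $O(n/\eps^2)$, and is $\Omega(n/(\eps^2\log S))$ by \cite{DGKR19}.

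\item Deciding whether two unknown distributions are equal has the same trade-off (Corollary~\ref{cor:close}), although this problem is harder than uniformity testing when memory is unlimited.

\item The main intermediate result holds for every machine with $S$ states: its time-reversed successor features all lie within $O(S/d)$ of one $d$-dimensional subspace (Theorem~\ref{thm:features}).
\end{itemize}

\paragraph{Comparison with earlier bounds and methods.} At $S=\Theta(n/\eps)$, our tester has fewer states than that of \cite{BOS22}, and uses $O(n/\eps^2)$ samples instead of $n^2e^{O(1/\eps)}$. For time-invariant machines, our lower bound exceeds that of \cite{DGKR19} by a factor of order $(n/(\eps S))^2\log S$. At the smallest memory, this factor is of order $\min(n,\eps^{-2})\log S$.

Several ingredients are known. The identity behind Proposition~\ref{prop:adv} is that of \cite{Oll25}; it becomes an inequality for random transitions. Derivatives of stationary distributions go back to \cite{Sch68}, and are read as time-reversed value functions in \cite{MUYPD10}. Lemma~\ref{lem:gaps} is an infinitesimal form of the cut argument of \cite{HC70}. It says that certain balls are non-separable in the sense of \cite{GG45}, which we exploit through an optimal design \cite{KW60}. Perturbing along the directions a protocol sees least is used in \cite{ACT20}, and Lemma~\ref{lem:far} is a nonlinear version of the cube argument of \cite{BOS22}. Inequality \eqref{eq:WL1} resembles the weight lemma of \cite{BRRY14}.

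Our tester waits for chosen symbols as in \cite{BOS22}, shrinks the alphabet in the spirit of \cite{ACHST20} using the sparse recovery lemma of \cite{BGIKS08}, and extracts random bits as in \cite{vN51}. We prove everything needed for \eqref{eq:main} except textbook facts on random walks and the existence of expander graphs.

\paragraph{Limitations and perspectives.} For $S>n/\eps$ a factor $\log S$ remains between the bounds. We fix the error probability, assume $\eps\leq1/8$, and do not optimize constants; those of the tester are very large, and its hash functions are found by a probabilistic argument. Finally, our machines have no clock. The lower bound applies to machines that halt or that stay correct once they have converged. It does not cover time-dependent transitions, or machines required to be correct at a single prescribed time.

\section{Preliminaries: Machines, Advantage Functions, Successor Features}

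\subsection{Setup and Notation}

\paragraph{Distributions, constants.} Throughout, $n\geq8$, $0<\eps\leq1/8$, and $0<\delta<1/2$ is a fixed error probability. The positive constants $c$, $C$ and those in $O(\cdot)$, $\Theta(\cdot)$ depend only on $\delta$. We write $u$ for the uniform distribution on $[n]=\{1,\dots,n\}$, and call $p$ \emph{far} if $\frac12\norm{p-u}_1>\eps$. The Euclidean norm and inner product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$.

\paragraph{Machines.} A \emph{machine} has $S$ states, an initial state $s_0$, a stochastic $S\times S$ matrix $P_a$ for each symbol $a\in[n]$, and a label $r(s)\in\{0,1\}$ for each state, where $1$ means ``accept''. At time $t$ it reads an independent sample $a_t\sim p$ and moves to $s_{t+1}\sim P_{a_t}(s_t,\cdot)$. It is \emph{deterministic} if the entries of each $P_a$ are $0$ or $1$. Let $f_t(p)=\E[r(s_t)]$.

\begin{defi}[Sample complexity of a machine]\label{def:tester}
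A machine \emph{tests uniformity with $N$ samples}, where $N\geq1$ is an integer, if for every $t\geq N$,
\[
f_t(u)\geq1-\delta\qquad\text{and}\qquad f_t(p)\leq\delta\ \text{ for every far }p.
\]
We let $N^*(S)$ be the least such $N$ over machines with at most $S$ states, or $\infty$ if there is none.
\end{defi}

This covers sequential tests. Suppose a machine errs with probability at most $\delta$ and halts after $N$ samples on average when $p=u$. Give the label $0$ to its non-halting states. By Markov's inequality it satisfies Definition~\ref{def:tester} with $O(N)$ samples and error $(\delta+1/2)/2$.

\subsection{A Machine as an Environment}\label{sec:env}

Fix a machine and delete the states that cannot be reached from $s_0$. We assume that both labels still occur, as they do in any tester.

\paragraph{Policies, return.} We parameterize distributions as $p_a=(1+x_a)/n$, with $x$ in
\[
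\Cube=\{x\in H:\norm{x}_\infty\leq1/2\},\qquad H=\Big\{x\in\R^n:\sum_ax_a=0\Big\}.
\]
Given $0<\gamma<1$, we restart the machine with probability $1-\gamma$ at each step:
\[
K_a(s,s')=\gamma P_a(s,s')+(1-\gamma)\mathbf 1_{s'=s_0},\qquad K=\sum_ap_aK_a.
\]
For $\norm x_\infty<1$ the chain $K$ is irreducible. Its stationary distribution $\rho$, a row vector, is positive and smooth in $x$. It is the law of the original machine at a geometric time, so the \emph{return} $G=\rho r\in(0,1)$ is
\begin{equation}\label{eq:G}
G(x)=(1-\gamma)\sum_{t\geq0}\gamma^tf_t(p).
\end{equation}

\paragraph{Laplacian, advantage function.} The Laplacian $\Delta=\Id-K$ is invertible on functions with mean $0$ under $\rho$. Let $\bar r=r-G$, and define the value function and the advantage function by
\[
V=\Delta^{-1}\bar r,\qquad A(s,a)=(K_aV)(s)-(KV)(s).
\]
We view $A(s,\cdot)$ as a vector of $\R^n$, and set
\[
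\norm A^2=\sum_{s,a}\rho(s)p_aA(s,a)^2,\qquad W=\frac1n\sum_s\rho(s)\,|A(s,\cdot)|.
\]

\paragraph{Time-reversed successor features.} For each state $s$, let
\[
\psi(s)=\nabla_x\ln\rho(s)\in H.
\]
The number $\langle\psi(s),w\rangle$ is the expected sum of the scores $w_a/(np_a)$ of all past symbols, given the present state $s$ \cite{MUYPD10}. This explains the name, but we only use the definition. All these objects depend on $x$. We write $G'[w]$ and $G''[w]$ for the first two derivatives of $G$ at $x$ in the direction $w$.

\begin{prop}[Second-order expansion of the return]\label{prop:hess}
For $x\in\Cube$ and $w\in H$,
\[
G''[w]=\frac2n\sum_s\rho(s)\,\langle\psi(s),w\rangle\,\langle A(s,\cdot),w\rangle.
\]
\end{prop}

The first factor measures what the present state knows about the direction $w$. The second measures the effect of the next sample on the decision.

\section{The Advantage Norm is Bounded by the Horizon}

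A machine that tests uniformity with $N$ samples still does so, with a slightly larger error, if it is restarted at a rate $1-\gamma$ of order $1/N$. The next result is the only place where this horizon is used.

\begin{prop}[Advantage kernel of a machine]\label{prop:adv}
For every $x\in\Cube$,
\[
\norm A^2\leq\big\langle\bar r,\big(\Delta^{-1}+(\Delta^{-1})^*-\Id\big)\bar r\big\rangle_{L^2(\rho)}\leq\frac1{2(1-\gamma)},
\]
where the adjoint is taken in $L^2(\rho)$. Consequently, $W\leq1/\sqrt{n(1-\gamma)}$.
\end{prop}

Since $V$ can be of order $N$, a direct estimate of $\norm A^2$ would give $N^2$. The kernel contains a single power of $\Delta^{-1}$, and this gives the correct exponent of $N$ in \eqref{eq:main}.

\section{A Few Features Describe a Small Machine}

We now bound the other factor in Proposition~\ref{prop:hess}. Informally, a machine can use its states as $d$ separate counters of size $S/d$, each with sensitivity $S/d$ to its own direction of $x$. The next theorem says that no machine is more sensitive than this in more directions.

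\begin{thm}[Approximation by $d$ features]\label{thm:features}
For every $x\in\Cube$ and every real $d>0$, there is a subspace $\Phi\subset H$ of dimension at most $d$ such that
\[
\dist(\psi(s),\Phi)\leq34\,S/d\qquad\text{for every state }s.
\]
\end{thm}

The bound does not involve $n$, $\gamma$ or the transition probabilities. The space $\Phi$ is spanned by the top eigenvectors of a weighted second moment of $\psi$. Taking a trace over directions orthogonal to $\Phi$ gives the following.

\begin{cor}[Flat directions]\label{cor:flat}
Let $x\in\Cube$, and let $I\subset[n]$ have at least $n/2$ elements. There is a unit vector $w\in H$, supported on $I$, such that
\[
G'[w]=0,\qquad|G''[w]|\leq4352\,\frac{SW}{n^2}.
\]
If $S\leq n/8$, one can also require $G''[w]=0$.
\end{cor}

\section{The Optimal Trade-Off Between States and Samples}

Along flat directions, an adversary can move from $u$ to a far distribution while changing the return very little. This leads to the lower bound.

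\begin{thm}[Lower bound]\label{thm:lower}
If a machine with $S$ states tests uniformity with $N$ samples, then
\[
S^2N\geq c\,\frac{n^3}{\eps^4}.
\]
\end{thm}

A one-parameter family of machines attains it.

\begin{thm}[Matching deterministic testers]\label{thm:upper}
Let $\ell$ be a power of two with $1\leq\ell\leq\min(n,\eps^{-2})$. There is a deterministic machine with $O\big(n/(\eps\sqrt\ell)\big)$ states that tests uniformity with $O(n\ell/\eps^2)$ samples.
\end{thm}

Here is the intuition. Give each symbol a counter of size $k\approx1/(\eps\sqrt\ell)$. This is too short to detect a relative bias $\eps$ reliably. However, two runs of the counter agree with probability $\frac12+\Theta(1/\ell)$, whatever the sign of the bias. Place $\ell$ symbols on a line, and let these agreements drive a random walk along it. The walk detects the drift within $\ell^2$ moves. Its position costs no extra memory, because it is the name of the symbol being examined. This uses $nk$ states and $\ell^2k^2n$ samples. The proof must also deal with biases concentrated on few symbols.

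The two constraints on $\ell$ mark the end of the curve.

\begin{prop}[Range of the trade-off]\label{prop:range}
If $N^*(S)<\infty$, then $S\geq c\,(n+\sqrt n/\eps)$.
\end{prop}

\begin{cor}[Optimal trade-off]\label{cor:tradeoff}
For every $S\geq C(n+\sqrt n/\eps)$,
\[
c\,\frac{n^3}{S^2\eps^4}\leq N^*(S)\leq C\left(\frac{n^3}{S^2\eps^4}+\frac n{\eps^2}\right).
\]
In particular, \eqref{eq:main} holds. The same bounds hold if only deterministic machines are allowed.
\end{cor}

Thus the rate $O(n/\eps^2)$ of logarithmic-space streaming takes $\Theta(n/\eps)$ states. At the smallest order of memory, the optimal number of samples is $\Theta(\min(n/\eps^4,\,n^2/\eps^2))$.

In \emph{closeness testing}, the machine reads pairs drawn from $p\otimes q$, where $p$ and $q$ are both unknown. It must accept if $p=q$ and reject if $\frac12\norm{p-q}_1>\eps$, in the sense of Definition~\ref{def:tester}.

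\begin{cor}[Closeness testing]\label{cor:close}
Proposition~\ref{prop:range} and the bounds of Corollary~\ref{cor:tradeoff} also hold for closeness testing by randomized machines.
\end{cor}

\section{Proofs}

We begin with the lower bound. Write $\osc g=\max g-\min g$. Since $r$ takes values in $\{0,1\}$, every function $g$ on states satisfies
\begin{equation}\label{eq:cov}
\langle g,\bar r\rangle_{L^2(\rho)}=G(1-G)\big(\E_\rho[g\mid r=1]-\E_\rho[g\mid r=0]\big)\leq G(1-G)\osc g.
\end{equation}

Let $z(s,a)$ be any function with $\sum_ap_az(s,a)=0$ for each $s$. Consider the policy that chooses $a$ in state $s$ with probability $p_a(1+tz(s,a))$, for small $|t|$. Its chain $K+t\dot K$ is irreducible, where
\[
\dot K(s,\cdot)=\sum_ap_az(s,a)K_a(s,\cdot).
\]
We call this \emph{the perturbation $z$}, and use dots for derivatives at $t=0$. Moving $x$ in the direction $w\in H$ is the perturbation $z(s,a)=w_a/(1+x_a)$. In that case $\dot\rho(s)=\rho(s)\langle\psi(s),w\rangle$, and $|z(s,a)|\leq2|w|$ if $x\in\Cube$.

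\begin{proof}[Proof of Proposition~\ref{prop:hess}]
For any perturbation, differentiating $\rho(\Id-K)=0$ once and twice gives
\[
\dot\rho\Delta=\rho\dot K,\qquad\ddot\rho\Delta=2\dot\rho\dot K.
\]
The entries of $\dot\rho$ and of $\ddot\rho$ sum to $0$, so in $\dot\rho r$ and $\ddot\rho r$ we may replace $r$ by $\bar r=\Delta V$. Therefore
\begin{equation}\label{eq:deriv}
\dot G=\rho\dot KV,\qquad\ddot G=2\dot\rho\dot KV,\qquad(\dot KV)(s)=\sum_ap_az(s,a)A(s,a),
\end{equation}
where the last identity uses $\sum_ap_az(s,a)=0$. For the direction $w$ we have $p_az(s,a)=w_a/n$, which gives the formula.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:adv}]
By Jensen's inequality, $(K_aV)^2\leq K_a(V^2)$ pointwise. Since $\rho K=\rho$,
\[
\norm A^2=\sum_{s,a}\rho(s)p_a(K_aV)(s)^2-\norm{KV}_{L^2(\rho)}^2\leq\norm V_{L^2(\rho)}^2-\norm{KV}_{L^2(\rho)}^2.
\]
As $KV=V-\bar r$, the right-hand side is $2\langle V,\bar r\rangle_{L^2(\rho)}-\norm{\bar r}_{L^2(\rho)}^2$. This is the quadratic form in the statement.

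Next, $V=\bar r+\gamma\sum_ap_aP_aV+(1-\gamma)V(s_0)$. Hence $\osc V\leq1+\gamma\osc V$, that is, $\osc V\leq1/(1-\gamma)$. By \eqref{eq:cov} and $G(1-G)\leq1/4$, the quadratic form is at most $1/(2(1-\gamma))$.

Finally, $p_a\geq1/(2n)$ gives $\sum_s\rho(s)|A(s,\cdot)|^2\leq2n\norm A^2$. By the Cauchy--Schwarz inequality, $W\leq\sqrt{2/n}\,\norm A\leq1/\sqrt{n(1-\gamma)}$.
\end{proof}

For Theorem~\ref{thm:features}, we first show that a machine needs many intermediate states to build up a large sensitivity.

\begin{lem}[No large gaps]\label{lem:gaps}
Consider a perturbation with $|z(s,a)|\leq b$ for all $s,a$, and let $g(s)=\dot\rho(s)/\rho(s)$. Then $\min g\leq0$, and when the values of $g$ are listed in increasing order, consecutive values differ by at most $2b$.
\end{lem}

\begin{proof}
The first claim follows from $\E_\rho g=0$. Let $y<y'$ be consecutive values, and let $B=\{s:g(s)\geq y'\}$. Under the perturbed stationary distribution $\rho_t$, the flows out of and into $B$ are equal:
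\[
\sum_{s\in B,\,a,\,s'\notin B}\!\!\rho_t(s)p_a(1+tz(s,a))K_a(s,s')
=\!\!\sum_{s\notin B,\,a,\,s'\in B}\!\!\rho_t(s)p_a(1+tz(s,a))K_a(s,s').
\]
Both are positive by irreducibility. Take logarithmic derivatives at $t=0$. On the left we obtain a weighted average of numbers $g(s)+z(s,a)$ with $s\in B$, which is at least $y'-b$. On the right we obtain such an average with $s\notin B$, which is at most $y+b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:features}]
All operators in this proof act on $H$. Let $R=24S/d$. For weights $\omega_s\geq0$, set $\Sigma=\sum_s\omega_s\psi(s)\psi(s)^\top$. Choose the weights to maximize
\[
\ln\det(R^2\Id+\Sigma)-\sum_s\omega_s.
\]
A maximum exists, because the first term grows at most logarithmically. Let $M=(R^2\Id+\Sigma)^{-1}$. The first-order conditions are
\begin{equation}\label{eq:kkt}
\psi(s)^\top M\psi(s)\leq1\ \text{ for all }s,\qquad\text{with equality if }\omega_s>0.
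\end{equation}
So, if $\lambda_i$ are the eigenvalues of $\Sigma$, the total weight is
\[
\tau=\sum_s\omega_s=\Tr(M\Sigma)=\sum_i\frac{\lambda_i}{R^2+\lambda_i}.
\]
Let $\Phi$ be the span of the eigenvectors with $\lambda_i>R^2$. Then $\dim\Phi\leq2\tau$. The eigenvalues of $M$ on $\Phi^\perp$ are at least $1/(2R^2)$, so \eqref{eq:kkt} gives $\dist(\psi(s),\Phi)\leq\sqrt2R\leq34S/d$. It remains to prove that $\tau\leq d/2$.

Fix $s$ with $\omega_s>0$, and take the direction $w=M\psi(s)$. Since $M^2\preceq M/R^2$, we have $|w|\leq1/R$. By Lemma~\ref{lem:gaps}, the values of $s'\mapsto\langle\psi(s'),w\rangle$ have gaps at most $4/R$, and one of them is nonpositive. The value at $s'=s$ is $1$. So there are consecutive values $y_0\leq0<y_1<\dots<y_v=1$, and
\[
\sum_{s'}\big(\psi(s')^\top M\psi(s)\big)^2\geq\sum_{i=1}^vy_i^2\geq\frac R4\sum_{i=1}^v(y_i-y_{i-1})y_i^2\geq\frac R4\int_0^1y^2\,dy=\frac R{12}.
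\]
Multiply by $\omega_s$ and sum over $s$. Using $M\Sigma M\preceq M$ and \eqref{eq:kkt},
\[
\frac{\tau R}{12}\leq\sum_{s'}\psi(s')^\top M\Sigma M\psi(s')\leq\sum_{s'}\psi(s')^\top M\psi(s')\leq S.
\]
Thus $\tau\leq12S/R=d/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:flat}]
Take $\Phi$ from Theorem~\ref{thm:features} with $d=n/8$. Let $E$ be the space of vectors of $H$ that are supported on $I$ and orthogonal to $\Phi$ and to $\nabla G$. Since $n\geq8$,
\[
\dim E\geq n/2-1-n/8-1\geq n/8.
\]
Let $\Pi$ be the orthogonal projector onto $E$, and $(w_i)$ an orthonormal basis of $E$. We have $|\Pi\psi(s)|\leq\dist(\psi(s),\Phi)\leq272S/n$. By Proposition~\ref{prop:hess} and the Cauchy--Schwarz inequality,
\[
\sum_i|G''[w_i]|\leq\frac2n\sum_s\rho(s)\,|\Pi\psi(s)|\,|A(s,\cdot)|\leq544\,\frac{SW}n.
\]
The smallest term gives the result. If $S\leq n/8$, take instead for $\Phi$ the span of all the $\psi(s)$, so that $\Pi\psi(s)=0$.
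\end{proof}

The flat directions change with $x$. The next lemma uses them all at once.

\begin{lem}[Reaching a far distribution]\label{lem:far}
Let $F$ be smooth on a neighborhood of $\Cube$ in $H$, and let $\Lambda>0$. Assume that for each $x\in\Cube$ and each $I\subset[n]$ with $\#I\geq n/2$, some unit vector $w\in H$ supported on $I$ has $F''[w]\geq-\Lambda$ at $x$. Then there is $x\in\Cube$ whose distribution is far and such that
\[
F(x)\geq F(0)-16\Lambda n\eps^2.
\]
\end{lem}

\begin{proof}
Let $x$ maximize $F(x)+\Lambda|x|^2$ on $\{x\in H:\norm x_\infty\leq4\eps\}$, a compact subset of $\Cube$. Comparing with $0$ gives the inequality, since $|x|^2\leq16n\eps^2$.

Let $I=\{a:|x_a|<4\eps\}$. Suppose $\#I\geq n/2$, and take $w$ as in the assumption. Then $x+tw$ is admissible for small $t$ of either sign, and the objective has second derivative at least $\Lambda>0$ at $t=0$. This is impossible at a maximum. So more than $n/2$ coordinates satisfy $|x_a|=4\eps$, and $\frac12\norm{p-u}_1=\norm x_1/(2n)>\eps$.
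\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\zeta=(1-2\delta)/4$ and $\gamma=1-\zeta/N$. In \eqref{eq:G}, the times $t<N$ have total weight $1-\gamma^N\leq\zeta$. Hence
\begin{equation}\label{eq:margin}
G(0)\geq1-\delta-\zeta=\tfrac12+\zeta,\qquad G(x)\leq\delta+\zeta=\tfrac12-\zeta\ \text{ if $p$ is far}.
\end{equation}
By Corollary~\ref{cor:flat} and Proposition~\ref{prop:adv}, Lemma~\ref{lem:far} applies to $F=G$ with
\[
\Lambda=4352\,\frac S{n^2}\sqrt{\frac N{\zeta n}}.
\]
Together with \eqref{eq:margin}, it gives $2\zeta\leq16\Lambda n\eps^2$. Squaring, we obtain
\[
S^2N\geq\frac{\zeta^3}{(8\cdot4352)^2}\,\frac{n^3}{\eps^4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:range}]
Take a tester with finite $N$, and choose $\gamma$ as above, so that \eqref{eq:margin} holds. We bound $W$ without using $N$. Consider the perturbation
\[
z(s,a)=\operatorname{sign}A(s,a)-\sum_{a'}p_{a'}\operatorname{sign}A(s,a'),
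\]
which is bounded by $2$. Since $\sum_ap_aA(s,a)=0$, \eqref{eq:deriv} gives $\dot G=\sum_{s,a}\rho(s)p_a|A(s,a)|$. On the other hand, $\dot G=\langle\dot\rho/\rho,\bar r\rangle_{L^2(\rho)}$, and $\osc(\dot\rho/\rho)\leq4S$ by Lemma~\ref{lem:gaps}. By $p_a\geq1/(2n)$ and \eqref{eq:cov},
\begin{equation}\label{eq:WL1}
W\leq2\sum_{s,a}\rho(s)p_a|A(s,a)|\leq8S\,G(1-G).
\end{equation}
Let $F=\ln(G/(1-G))$. In a direction where $G'[w]=0$, we have $F''[w]=G''[w]/(G(1-G))$. So Lemma~\ref{lem:far} applies to $F$ with $\Lambda=8\cdot4352\,S^2/n^2$. By \eqref{eq:margin}, $F(0)-F(x)\geq8\zeta$ when $p$ is far. Therefore $8\zeta\leq16\Lambda n\eps^2$, which gives $S\geq c\sqrt n/\eps$.

If $S\leq n/8$, the lemma would apply with every $\Lambda>0$, by the last part of Corollary~\ref{cor:flat}. This contradicts \eqref{eq:margin}, so $S>n/8$.
\end{proof}

\bigskip

We now construct the testers. A \emph{coin with log-odds $\theta$} is a subroutine whose calls are independent and return heads with probability $e^\theta/(1+e^\theta)$. For the moment, assume that independent fair bits are available.

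Fix an integer $k\geq1$. To \emph{run the counter} of a coin, start from $0$, add $1$ for heads and $-1$ for tails, and stop at $\pm k$. By the gambler's ruin formula, the odds of stopping at $+k$ are $e^{k\theta}$. Two runs therefore agree with odds
\[
\frac{e^{2k\theta}+1}{2e^{k\theta}}=\cosh(k\theta)\geq1.
\]
Given $\ell$ coins, define a walk on $\{0,\dots,\ell+1\}$, stopped at the two ends. At a site $i$ with $1\leq i\leq\ell$, run the counter of the $i$-th coin twice. Move right if the runs agree, and left otherwise.

Let $\beta$ be a power of $1/2$. The \emph{block test} repeats the following round until it passes or fails.
\begin{enumerate}
\item Run the walk from $\ell$. If it stops at $0$, \emph{pass}.
\item Otherwise run the walk from $1$. If it stops at $\ell+1$, \emph{fail} with probability $\beta$.
\end{enumerate}

\begin{lem}[Block test]\label{lem:block}
Let the coins have log-odds $\theta_1,\dots,\theta_\ell$, and let $D=\sum_i\ln\cosh(k\theta_i)$. The block test passes with probability at most $2e^{-D}/\beta$. If all $\theta_i$ are $0$, it fails with probability at most $\beta$, and uses on average at most $\ell+1$ rounds and $8k^2\ell^2$ coin flips.
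\end{lem}

\begin{proof}
Let $R_0=1$, $R_i=R_{i-1}/\cosh(k\theta_i)$ for $1\leq i\leq\ell$, and $Z=\sum_{i=0}^\ell R_i$. The function $i\mapsto\sum_{i'<i}R_{i'}/Z$ is harmonic for the walk, with boundary values $0$ and $1$. So it is the probability of stopping at $\ell+1$. The crossings in steps 1 and 2 thus have probabilities
\[
g_-=R_\ell/Z=e^{-D}/Z,\qquad g_+=1/Z.
\]
Since $Z\geq R_0+R_\ell\geq2R_\ell$, we have $g_-\leq1/2$. A round passes with probability $g_-$ and fails with probability $(1-g_-)\beta g_+$. Hence the odds of passing are $e^{-D}/((1-g_-)\beta)$, which gives both probability bounds.

If all $\theta_i$ vanish, then $g_-=1/(\ell+1)$, which bounds the number of rounds. A round has at most two walks, a walk has $\ell$ moves on average, and a move takes $2k^2$ flips on average. By Wald's identity, the mean number of flips is at most $4k^2\ell(\ell+1)$.
\end{proof}

A random block is useful if a constant fraction of all coins are biased. We obtain this by shrinking the alphabet until the bias is spread out. Let $\alpha=2^{-54}$. Given a power of two $m_0$, let $m_j=2^{-12j}m_0$, and let $J\geq0$ be the first index with $m_J<2^{54}$. We identify a random map between alphabets with the linear map it induces on signed measures.

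\begin{lem}[Spreading]\label{lem:spread}
There are random maps $T_j\colon[m_{j-1}]\to[m_j]$, for $1\leq j\leq J$, with the following properties. Each is a fixed function of its input and of four fair bits, and sends the uniform distribution to the uniform distribution. For every $y\in\R^{m_0}$ there is $0\leq j\leq J$ such that more than $\alpha m_j$ coordinates of $T_j\cdots T_1y$ have absolute value at least $2^{-j}\norm y_1/(8m_j)$.
\end{lem}

\begin{proof}
Let $m\geq2^{54}$ be a power of two. Choose $16$ independent maps $h_i\colon[m]\to[2^{-16}m]$, each obtained by permuting $[m]$ uniformly at random and cutting it into groups of size $2^{16}$. For an ordered set $I\subset[m]$ and $a\in I$, call $(a,i)$ a \emph{repeat} if $h_i(a)=h_i(a')$ for an earlier $a'\in I$. The number of repeats does not depend on the order.

Let $\#I=v\leq\alpha m$, and reveal the permuted positions of the elements of $I$ one at a time. Given the past, each of the $16v$ pairs is a repeat with probability at most $2^{16}v/(m-v)\leq2^{17}v/m$. So the probability that some set of size $v$ has at least $2v$ repeats is at most
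\[
\Big(\frac{em}v\Big)^v2^{16v}\Big(\frac{2^{17}v}m\Big)^{2v}=\Big(\frac{2^{50}ev}m\Big)^v\leq\Big(\frac e{16}\Big)^v.
\]
The sum over $v\geq1$ is less than $1$. Fix maps for which no such set exists. Let $T$ send $a$ to $(i,h_i(a))$, with $i$ uniform in $[16]$. Its output alphabet has size $2^{-12}m$, and it preserves uniformity.

Let $y$ have at most $\alpha m$ nonzero coordinates, and order them by decreasing $|y_a|$. For each $v$, the first $v$ of them produce at most $2v$ repeats. Summation by parts shows that the sum of $|y_a|$ over all repeats $(a,i)$ is at most $2\norm y_1$. In each group, the absolute value of the sum is at least that of the first term minus those of the repeats. Hence $16\norm{Ty}_1\geq(16-2\cdot2)\norm y_1$, that is, $\norm{Ty}_1\geq\frac34\norm y_1$.

Call $y\in\R^m$ \emph{spread} if more than $\alpha m$ of its coordinates have absolute value at least $\norm y_1/(8m)$. If $y$ is not spread, then $y=y'+y''$, where $y'$ has at most $\alpha m$ nonzero coordinates and $\norm{y''}_1\leq\norm y_1/8$. Since $T$ does not increase $\norm\cdot_1$,
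\[
\norm{Ty}_1\geq\big(\tfrac34\cdot\tfrac78-\tfrac18\big)\norm y_1\geq\tfrac12\norm y_1.
\]
Let $T_j$ be this map for $m=m_{j-1}$. Every vector of $\R^{m_J}$ is spread, because $\alpha m_J<1$. The first $j$ for which $T_j\cdots T_1y$ is spread has the required property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Our machine has a single accepting state, which is absorbing. Each $f_t(p)$ is continuous in $p$, and every far distribution is a limit of far distributions with full support. So it is enough to treat $p$ with full support.

\emph{Fair bits.} Read pairs of samples until exactly one member of the pair is at most $n/2$, and report which one. This gives an exactly fair bit, independent of the past, with $O(1)$ states. When $p=u$, it uses $O(1)$ samples on average. All random choices below are made from such bits, so the machine is deterministic.

\emph{Two distributions to compare.} There are absolute constants $d_0$ and $\eta>0$ such that, for every $n$, some $d_0$-regular multigraph on $[n]$ has at least $\eta\,\#I$ edges leaving each set $I$ with $\#I\leq n/2$ (see for instance \cite[\S2]{Din07}). Orient each edge both ways. Adding loops, we may assume that $d_0$ is a power of two. On oriented edges $e=(a,a')$, set
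\[
\mu_e=p_a/d_0,\qquad\nu_e=p_{a'}/d_0.
\]
These are the laws of a random outgoing edge and of a random incoming edge of a sample. Let $p_{\mathrm{med}}$ be a median of the numbers $p_a$. Integrating the expansion property over the level sets of $p$ gives
\[
\norm{\mu-\nu}_1\geq\frac\eta{d_0}\sum_a|p_a-p_{\mathrm{med}}|\geq\frac\eta{2d_0}\norm{p-u}_1.
\]
The last step uses the triangle inequality and $|1-np_{\mathrm{med}}|\leq\sum_a|p_a-p_{\mathrm{med}}|$.

Split some oriented edges into two equally likely symbols, so that the alphabet size becomes a power of two $m_0\in[d_0n,2d_0n)$. A draw from $\mu$ or $\nu$ is now a function of one sample and $O(1)$ fair bits. Both distributions have full support, and for an absolute constant $0<c_0\leq1$:
\begin{itemize}
\item[(a)] if $p=u$, then $\mu=\nu\geq1/(2m_0)$ pointwise;
\item[(b)] if $p$ is far, then $\norm{\mu-\nu}_1\geq c_0\eps$.
\end{itemize}

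\emph{Coins.} Let $\mu^j=T_j\cdots T_1\mu$ and $\nu^j=T_j\cdots T_1\nu$. The coin of a symbol $b\in[m_j]$ repeatedly chooses one of $\mu^j$ and $\nu^j$ with a fair bit and draws from it, until the result is $b$. It returns heads if this last draw came from $\mu^j$. Its log-odds are $\theta_b=\ln(\mu^j_b/\nu^j_b)$. For each draw, the machine first generates and stores $4j+O(1)$ fair bits, and then reads one sample. That sample is never stored. In case (a), we have $\theta_b=0$ and $\mu^j_b\geq1/(2m_j)$, so a flip takes at most $2m_j$ draws on average.

\emph{The machine.} Let $c_1=\alpha c_0/32$, let $\kappa$ be the largest power of $1/2$ with $\kappa\leq\alpha\delta/8$, and fix $C_1\geq1$ with $e^{-\alpha C_1/12}\leq\kappa^2/4$. Set
\[
\ell_j=\min(\ell,m_j),\qquad k_j=\left\lceil\frac{C_1(j+1)2^j}{c_1\eps\sqrt{\ell_j}}\right\rceil,\qquad\beta_j=2^{-j}\kappa^2.
\]
Partition $[m_j]$ into blocks of size $\ell_j$. The machine goes through the levels $j=0,\dots,J$. At level $j$, it picks a block uniformly at random, and runs the block test on its coins with parameters $k_j$ and $\beta_j$. If the test fails, the machine halts and rejects. If it passes, the machine moves to the next level with probability $\kappa$, and otherwise picks a block again. After level $J$ it halts and accepts.

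\emph{Error in case (b).} Apply Lemma~\ref{lem:spread} to $\mu-\nu$. At some level $j$, more than $\alpha m_j$ symbols satisfy $|\mu^j_b-\nu^j_b|\geq2^{-j}c_0\eps/(8m_j)$. At most $\alpha m_j/2$ symbols satisfy $\mu^j_b+\nu^j_b>4/(\alpha m_j)$. So at least $\alpha m_j/2$ symbols have
\[
|\theta_b|\geq\frac{|\mu^j_b-\nu^j_b|}{\mu^j_b+\nu^j_b}\geq2^{-j}c_1\eps.
\]
For each of them, the convexity of $\ln\cosh$ and the bound $\ln\cosh y\geq y^2/3$ on $[0,1]$ give
\[
\ln\cosh(k_j\theta_b)\geq C_1(j+1)\ln\cosh\frac1{\sqrt{\ell_j}}\geq\frac{C_1(j+1)}{3\ell_j}.
\]
At least a fraction $\alpha/4$ of the blocks contain at least $\alpha\ell_j/4$ such symbols. For these blocks, $D\geq\alpha C_1(j+1)/12$. By Lemma~\ref{lem:block}, their test passes with probability at most $2(\kappa^2/4)^{j+1}/\beta_j\leq1/2$.

Each trial at level $j$ therefore fails with probability at least $\alpha/8$. The machine gets past this level with probability at most
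\[
\sum_{i\geq1}(1-\alpha/8)^i\kappa\leq8\kappa/\alpha\leq\delta.
\]
Thus $f_t(p)\leq\delta$ for every $t$.

\emph{Error and samples in case (a).} Each level has at most $1/\kappa$ trials on average. By Lemma~\ref{lem:block}, the probability that some test fails is at most $\sum_j\beta_j/\kappa\leq2\kappa\leq\delta/2$.

Since $\eps\sqrt{\ell_j}\leq1$, rounding up $k_j$ costs at most a factor $2$. A trial at level $j$ thus uses on average $O(k_j^2\ell_j^2)=O((j+1)^24^j\ell/\eps^2)$ flips, each taking $O((j+1)m_j)$ samples on average. The bits used to choose the block and to produce the probabilities $\beta_j$ and $\kappa$ cost $O(\log m_j+(j+1)\ell_j)$ samples per trial, which is of no larger order. By Wald's identity, the mean halting time is
\[
O\Big(\sum_j(j+1)^34^jm_j\,\frac\ell{\eps^2}\Big)=O\Big(\frac{n\ell}{\eps^2}\Big).
\]
By Markov's inequality, after $2/\delta$ times this many samples, the machine has halted with probability at least $1-\delta/2$. From then on, $f_t(u)\geq1-\delta$.

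\emph{States.} During a walk at level $j$, the machine stores the current symbol $b\in[m_j]$, which determines both the block and the site. It also stores a counter in $[-k_j,k_j]$, the bits of the current draw, and $O(1)$ flags. This takes $O(16^jm_jk_j)$ states. Choosing a block and producing the probabilities $\beta_j$ and $\kappa$ take $O((j+1)m_j)$ further states. Since $\ell\leq n\leq m_0$,
\[
\frac{m_j}{\sqrt{\ell_j}}=\max\Big(\frac{m_j}{\sqrt\ell},\sqrt{m_j}\Big)\leq2^{-6j}\frac{m_0}{\sqrt\ell}.
\]
Adding over the levels, the number of states is
\[
O\Big(\sum_j(j+1)2^{5j}2^{-6j}\frac{m_0}{\eps\sqrt\ell}\Big)=O\Big(\frac n{\eps\sqrt\ell}\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tradeoff}]
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, let $C_2$ be the constant in the number of states in Theorem~\ref{thm:upper}, and let $S\geq2C_2(n+\sqrt n/\eps)$. Then
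\[
\lambda=\Big(\frac{C_2n}{\eps S}\Big)^2\leq\frac14\min(n,\eps^{-2}).
\]
Let $\ell$ be the smallest power of two with $\ell\geq\max(1,\lambda)$. We have $\ell\leq\max(1,2\lambda)\leq\min(n,\eps^{-2})$. Theorem~\ref{thm:upper} gives a deterministic tester with at most $S$ states and $O((1+\lambda)n/\eps^2)$ samples, which is the stated bound. When $S\leq n/\eps$, the first term of that bound is the larger one.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:close}]
A closeness tester with matrices $P_{(a,a')}$ gives a uniformity tester with the same $S$ and $N$, namely $P_a=\frac1n\sum_{a'}P_{(a,a')}$. So both lower bounds carry over.

For the upper bound, let $m_0\in[n,2n)$ be a power of two. Let $\mu$ and $\nu$ be the equal mixtures of the uniform distribution on $[m_0]$ with $p$ and with $q$, respectively. A randomized machine can draw from either one within a transition, and has its own fair bits. Both distributions are at least $1/(2m_0)$ pointwise, and $\norm{\mu-\nu}_1=\frac12\norm{p-q}_1$. So the conclusion of (a) holds when $p=q$, and that of (b) holds with $c_0=1$ when $\frac12\norm{p-q}_1>\eps$. The rest of the proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:tradeoff} uses only these two properties.
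\end{proof}

\end{document}
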